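# Universality Classes of Posterior Collapse in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the critical behavior of posterior collapse in the thermodynamic limit, for globally optimal variational autoencoders (VAEs) with unrestricted networks. The data are large windows of a stationary random field on $\mathbb Z^d$, and the order parameter $R$ is the KL divergence per site. Let $\epsilon$ be the relative distance of the decoder variance $s$ below the collapse threshold.

For mixing fields with Gaussian domination at long wavelengths, we prove that the threshold is the top of the covariance spectrum and that $R\sim C\epsilon^{1+d/2}$. The amplitude $C$ is explicit and depends only on the covariance. This class contains the zero-field Ising model throughout its disordered phase, in every dimension.

An arbitrarily weak magnetic field changes the class. The threshold moves strictly above the covariance spectrum, and $R=\exp(-\Theta(\epsilon^{-d}))$. In two dimensions we complete the phase diagram. At zero field, collapse never occurs at or below the critical temperature, where $R\asymp s^{-8/7}$ and $R=\exp(-\Theta(s))$, respectively.

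**Keywords:** Variational autoencoders; Posterior collapse; Universality; Ising model; Rate-distortion theory

## 1. Introduction

A variational autoencoder learns a latent description of data by maximizing the evidence lower bound (ELBO), which rewards reconstruction and charges a KL divergence for the information stored [2]. When the decoder variance is large, the best choice may be to store nothing. This is posterior collapse.

Li, Zhang, Zhang and Chen [1] proposed that collapse is a phase transition. From the second variation of the ELBO, they obtained the criterion that the decoder variance exceed the largest covariance eigenvalue. They fitted the KL divergence by a quadratic, a power law and an exponential on three datasets. They left open the order of the transition and a theory going beyond the stability of the collapsed solution.

In statistical physics, critical exponents belong to the limit of infinitely many degrees of freedom. Here this is the limit of large images, and two things change in it. First, the thresholds of individual principal components merge into a continuum. Second, every rare local pattern occurs with positive density, and a nonlinear encoder can exploit such patterns. A Hessian calculation cannot decide which effect controls the transition. One needs a bound on all encoders and decoders that is accurate to the order of the singularity.

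This paper makes four contributions.

1. We prove a universality theorem. For a class of non-Gaussian fields, the KL divergence per site vanishes with exponent $1+d/2$ and an explicit amplitude. No nonlinear architecture improves the leading term of the ELBO.
2. We show that this class contains the whole disordered phase of the zero-field Ising model.
3. We identify a second class, driven by rare droplets, in which the covariance criterion fails and the transition is an essential singularity. It contains the Ising model in every nonzero field.
4. We determine the critical behavior for the planar Ising model at every temperature and field.

Section 2 reviews earlier work, and Section 3 defines the thermodynamic limit. Section 4 states the main theorems. Sections 5 and 6 discuss consequences and limitations. The appendices contain the proofs.

## 2. Related works

**Posterior collapse**: In linear VAEs, latent directions collapse at the covariance eigenvalues [3, 4]. Ichikawa and Hukushima [5] analyzed a high-dimensional linear model by the replica method. The local criterion of [1] has been extended to partially collapsed states [6] and to other latent distributions and likelihoods [7]. Kalinin [8] found mean-field exponents in a restricted variational model. These works do not determine the global nonlinear optimum for spatially extended data.

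**Rate-distortion theory**: The ELBO is closely related to a rate-distortion Lagrangian [9]. For Gaussian sources, reverse water-filling [10] solves this problem and gives the exponent $1+d/2$. For other sources it gives only a lower bound on the optimal ELBO. Our Theorem 1 supplies the matching upper bound. The covariance instability appears in Rose's work [11]. The condition for zero rate in Proposition 1 is Lindsay's gradient condition [12]; see [13] for a recent formulation through the sub-Gaussian constant. The proof of that proposition also uses one-shot random coding in the manner of [14].

**Ising data**: VAEs have been applied to Ising configurations in [15, 16]. At zero field, Gaussian concentration holds exactly in the disordered phase [17]. We use Newman's Gaussian bound for nonnegative fields [18] and the inequality of Ding, Song and Sun [22]. The leading term of Lemma 2 is a many-body form of the Kearns–Saul inequality [19]. Its remainder terms determine the singularity, through a mechanism analogous to Lifshitz tails in disordered systems.

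## 3. Maximizing evidence lower bound

Let $X=(X_x)_{x\in\mathbb Z^d}$, $d\ge1$, be a stationary field with law $P$ and $|X_x|\le1$. Write $\bar X=X-\mathbb EX$. A data point is the restriction $X_V$ to a cube $V$ with $N=L^d$ sites.

As in [1], the prior is $\mathcal N(0,I_n)$, the encoder is $q(\cdot|X_V)=\mathcal N(\mu(X_V),\operatorname{diag}\sigma^2(X_V))$, and the decoder is $\mathcal N(f(Z),sI_N)$. The functions $\mu,\sigma,f$ are arbitrary measurable maps. The variance $s$ is called $\sigma'^2$ in [1]. The gain in expected ELBO over the collapsed solution is
$$
\mathcal G=\frac{\mathbb E|\bar X_V|^2-\mathbb E|X_V-f(Z)|^2}{2s}-\mathcal R,\qquad
\mathcal R=\mathbb E\,D_{\rm KL}\big(q(\cdot|X_V)\,\|\,\mathcal N(0,I_n)\big).
$$

For finitely supported $h:\mathbb Z^d\to\mathbb R$, let $|h|$ be the Euclidean norm and put
$$
\Lambda(h)=\ln\mathbb E e^{\langle h,\bar X\rangle},\qquad dP_h=e^{\langle h,\bar X\rangle-\Lambda(h)}\,dP .
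$$
Expectation under the tilted law $P_h$ is written $\mathbb E_h$.

**Proposition 1.** *For any latent dimensions $n(L)\ge1$, the limit*
$$
g(s)=\lim_{L\to\infty}N^{-1}\sup_{\mu,\sigma,f}\mathcal G
$$
*exists and does not depend on $n(L)$. It vanishes if and only if*
$$
s\ge s_c:=\sup_{h\ne0}2\Lambda(h)/|h|^2 .
$$
*For $s\ge s_c$, the collapsed solution is globally optimal in every window.*

The order parameter $R(s)$ is any limit point of $\mathcal R/N$ along VAEs with $\mathcal G/N\to g(s)$. All results hold for every such limit point.

For a fixed VAE, $s\mathcal G$ is affine in $s$ with slope $-\mathcal R$. Evaluating the same VAEs at $s\pm t$, with $0<t<s$, therefore gives
$$
\frac{\gamma(s)-\gamma(s+t)}t\le R(s)\le\frac{\gamma(s-t)-\gamma(s)}t,\qquad \gamma(s):=s\,g(s).\tag{1}
$$
In particular, $R=0$ for $s>s_c$. When $s_c$ is finite, we write $\epsilon=1-s/s_c$.

## 4. Posterior collapse in the thermodynamic limit

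### Criterion for the Gaussian class

Let $\Sigma_{xy}=\operatorname{Cov}(X_x,X_y)$, $S(k)=\sum_x\Sigma_{0x}e^{ik\cdot x}$ and $\chi=\sum_x\Sigma_{0x}$. Integrals over $k$ use normalized Lebesgue measure on $[-\pi,\pi]^d$, and $\hat h$ is the Fourier transform of $h$. Lattice distances are in the maximum norm. Positive constants $c,C$ may change from line to line.

We consider two conditions on the data.

**(M) Mixing under tilts.** There are $c,C$ such that, for every $h$, finite set $U$, integer $r\ge1$ and function $\varphi(X_U)$ with $|\varphi|\le1$,
$$
\big|\mathbb E_h[\varphi\mid X_y:\operatorname{dist}(y,U)>r]-\mathbb E_h\varphi\big|\le C|U|e^{-cr}.
$$

**(G) Gaussian domination at long wavelengths.** We have $\chi>0$ and $S(k)=\chi(1-\omega(k)+o(|k|^2))$, where $\omega(k)=k^\top\Xi k$ is positive definite. For every $\eta\in(0,1)$ there is $\delta\in(0,\frac12]$ such that, for all $h$,
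$$
\Lambda(h)\le\frac\chi2\int(1-T(k))\,|\hat h(k)|^2dk,\qquad T=\min\{(1-\eta)\omega,\delta\}.
$$

**Theorem 1.** *Under (M) and (G), $s_c=\chi=\max S$. As $\epsilon\downarrow0$,*
$$
g\sim\frac{\epsilon^{2+d/2}}{2\,\Gamma(3+\frac d2)\sqrt{\det(4\pi\Xi)}},\qquad
R\sim\frac{\epsilon^{1+d/2}}{2\,\Gamma(2+\frac d2)\sqrt{\det(4\pi\Xi)}} .\tag{2}
$$
*Linear VAEs attain $g$ to leading order.*

Filtered noise is a simple example. Convolve independent variables, uniform on $\{\pm1\}$ or on $[-1,1]$, with a finitely supported probability kernel that is positive at the origin and at the unit vectors. The underlying variables remain independent under tilts, which gives (M). Moreover $\Lambda(h)\le\frac12\langle h,\Sigma h\rangle$, and $S$ has a unique nondegenerate maximum at $0$, which gives (G).

### Phase diagram for Ising data

Now let $X_x\in\{\pm1\}$ follow the plus state of the Ising model with formal weight
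$$
\exp\Big(J\sum_{x\sim y}X_xX_y+H\sum_xX_x\Big),\qquad J>0,\quad H\ge0 .
$$
Let $M=\mathbb EX_0$, and let $J_c$ be the critical coupling, with $J_c=\infty$ for $d=1$. Covariances are nonnegative, so the largest covariance eigenvalue of a window increases to $\chi$. The criterion of [1] thus predicts $s_c=\chi$.

**Theorem 2.** *The following hold, with implicit constants depending on $d,J,H$.*

*(i) If $d\ge1$, $H=0$ and $J<J_c$, then (M) and (G) hold. Hence $s_c=\chi$ and*
$$
R\sim\frac{\epsilon^{1+d/2}}{2\,\Gamma(2+\frac d2)\,(4\pi\xi^2)^{d/2}},\qquad \xi^2=\frac1{2d\chi}\sum_x|x|^2\Sigma_{0x}.
$$

*(ii) If $d\ge1$ and $H>0$, then $s_c=M/H>\chi$. As $\epsilon\downarrow0$,*
$$
\ln(1/g)\asymp\ln(1/R)\asymp\epsilon^{-d}.
$$

*(iii) If $d=2$, $H=0$ and $J=J_c$, then $s_c=\infty$, and $g\asymp R\asymp s^{-8/7}$ as $s\to\infty$.*

*(iv) If $d=2$, $H=0$ and $J>J_c$, then $\chi<\infty$ but $s_c=\infty$, and $\ln(1/g)\asymp\ln(1/R)\asymp s$ as $s\to\infty$.*

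For planar data, these cases are exhaustive.

| Data | Threshold | KL divergence per site |
|---|---|---|
| $H=0,\ J<J_c$ | $\chi$ | $\sim\epsilon^2/(16\pi\xi^2)$ |
| $H>0$ | $M/H$ | $\exp(-\Theta(\epsilon^{-2}))$ |
| $H=0,\ J=J_c$ | $\infty$ | $\asymp s^{-8/7}$ |
| $H=0,\ J>J_c$ | $\infty$ | $\exp(-\Theta(s))$ |

In (i), it suffices to encode Fourier modes of wavelength at least of order $\epsilon^{-1/2}$. In (ii), the useful features are reversed droplets. A droplet of side $r$ earns a reward of order $\epsilon r^d$ and pays a surface cost of order $r^{d-1}$. Only droplets with $r\gtrsim1/\epsilon$ are worth encoding, and their density is $\exp(-\Theta(r^d))$.

### $\beta$-VAE and architecture independence

Weighting the KL term by $\beta$ replaces $s$ by $\beta s$ and rescales the gain [1]. The results therefore apply to $\beta$-VAEs.

Our upper bounds also hold for non-Gaussian encoders and learned priors. In the Gaussian class, every model family containing the linear VAEs of all widths has the same leading gain. In (ii) and (iv), architecture matters. For $\chi\le s<s_c$, no linear VAE has positive gain [3, 4], while nonlinear VAEs gain an amount proportional to $N$.

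## 5. Applicability to real-world problems

### Hyperparameter selection

For data in the Gaussian class, Eq. (2) predicts the information retained near collapse from the height and curvature of the spectral peak. The covariance does not suffice in general. A Gaussian field with the covariance of case (ii) collapses at $\chi$, whereas the Ising field does not. The extra gain is exponentially small near $s_c$, so an experiment could easily miss it.

### Interpreting KL curves

Quadratic, power-law and exponential behavior, the three forms fitted in [1], all occur for planar Ising data. We do not claim that the datasets of [1] belong to the corresponding classes, since those experiments use a fixed dimension. The results do show that there is no single critical law for posterior collapse.

## 6. Conclusions

Posterior collapse is a thermodynamic phase transition with more than one universality class. Under (M) and (G), the covariance criterion is exact at the global optimum, and the exponent depends only on the spatial dimension. In the droplet class, the threshold is larger and the order parameter vanishes faster than every power.

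The results concern the population objective and do not show that gradient descent finds its optimum. In cases (ii)–(iv), we determine the orders but not the constants. The zero-field behavior for $d\ge3$ and $J\ge J_c$ is not determined here.

## Appendix A. Derivation of Proposition 1

We repeatedly use the Gibbs variational inequality
$$
D_{\rm KL}(Q\|P)\ge\int\varphi\,dQ-\ln\int e^\varphi dP,\tag{A.1}
$$
with equality for $dQ\propto e^\varphi dP$.

**Two forms of the optimum.** Put $\ell(h)=\langle h,\bar X_V\rangle-\frac s2|h|^2$ for $h\in\mathbb R^V$, and define
$$
F_V=\sup_\nu\mathbb E\ln\int e^{\ell(h)}\nu(dh)=\sup_Z\Big\{\frac{\mathbb E|u|^2}{2s}-I(X_V;Z)\Big\},\qquad u=\mathbb E[\bar X_V|Z].\tag{A.2}
$$
Here $\nu$ ranges over probability measures, and $Z$ over variables jointly distributed with $X_V$.

To prove "$\le$" in (A.2), let $Z=h$ have conditional law proportional to $e^\ell\nu$. Then $\mathbb E\ell\le\mathbb E|u|^2/2s$, and the mean divergence of this conditional law from $\nu$ is at least $I(X_V;Z)$. To prove "$\ge$", take $\nu$ to be the law of $u/s$, and use (A.1) and data processing. This also shows that $\nu$ may be restricted to $[-2/s,2/s]^V$.

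Every VAE has $\mathcal G\le F_V$, because $\mathcal R\ge I(X_V;Z)$. Product measures $\nu$ show that $F$ is superadditive over disjoint sets. Since $0\le F_V\le N/2s$, the ratio $F_V/N$ converges to its supremum over cubes.

**Gaussian encoders lose only $O(\ln N)$.** Fix $\nu$ on $[-2/s,2/s]^V$, so that $|\ell|\le6N/s$. Given $X_V$, divide the range of $\ell$ into unit intervals. This yields a level $t$ for which $p=\nu(\ell\ge t)$ satisfies
$$
t+\ln p\ge\ln\int e^\ell d\nu-O(\ln N).
$$
In particular, $\ln(1/p)=O(N)$. Draw $h_1,h_2,\ldots$ independently from $\nu$, and let $j$ be the first index with $\ell(h_j)\ge t$. The mean of $\ln j$ over this codebook is at most $\ln(1/p)$.

Choose disjoint intervals in $[0,1]$ of lengths $a_j=j^{-1-1/N}/2N$. Let $f=\mathbb EX_V+sh_j$ when the first latent coordinate is in the $j$th interval, and $f=\mathbb EX_V$ outside these intervals. Encode $X_V$ by a Gaussian centered in its interval, with standard deviation $a_j/N$. Leave all other coordinates at the prior.

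The probability of leaving the interval is at most $4/N^2$, which costs $O(1/N)$. The KL cost is at most $(1+1/N)\ln j+O(\ln N)$. Averaging over codebooks gives $\sup\mathcal G\ge F_V-O(\ln N)$. Hence
$$
g=\lim F_V/N=\sup_V F_V/N .
$$

**The threshold.** Jensen's inequality gives
$$
F_V\le\sup_{h\in\mathbb R^V}\{\Lambda(h)-\tfrac s2|h|^2\},\tag{A.3}
$$
so $F_V=0$ for $s\ge s_c$.

Conversely, suppose that $h$ is supported in a cube $B$ and $\Lambda(h)-\frac s2|h|^2\ge\Delta$, with $0<\Delta\le1$. Take $\nu=(1-\rho)\delta_0+\rho\delta_h$, where $\rho=\frac12\Delta e^{-4\|h\|_1}$. We have $\mathbb Ee^{\ell(h)}-1\ge\Delta$ and $(e^{\ell(h)}-1)^2\le e^{4\|h\|_1}$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$,
$$
g\ge\frac{F_B}{|B|}\ge\frac{\Delta^2}{4|B|}e^{-4\|h\|_1}>0.\tag{A.4}
$$
This proves Proposition 1. ∎

**Linear VAEs.** Let $v_j$ be orthonormal vectors with $\lambda_j=\operatorname{Var}\langle v_j,X_V\rangle>s$. Take
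$$
\mu_j=\frac{\sqrt{\lambda_j-s}}{\lambda_j}\langle v_j,\bar X_V\rangle,\qquad\sigma_j^2=\frac s{\lambda_j},\qquad f(z)=\mathbb EX_V+\sum_j\sqrt{\lambda_j-s}\,z_jv_j .
$$
Direct substitution gives
$$
\mathcal G=\tfrac12\sum_j\psi(\lambda_j/s),\qquad\psi(t)=(t-1-\ln t)\mathbf 1_{t>1}.\tag{A.5}
$$

## Appendix B. Derivation of Theorem 1

**Lower bound.** Apply (A.5) to the covariance eigenvectors. Szegő's eigenvalue distribution theorem, followed by rescaling $k$ by $\sqrt\epsilon$, gives for $s=\chi(1-\epsilon)$
$$
g\ge\tfrac12\int\psi(S/s)\,dk\ge\big(\tfrac14-o(1)\big)\int(\epsilon-\omega)_+^2\,dk.\tag{B.1}
$$
Condition (G) gives $S\le\chi$ and $s_c\le\chi$. Thus $s_c=\chi$.

**A test matrix.** Fix $\eta$ and the corresponding $T$. For an even function $\phi$, let $[\phi]$ be the $V\times V$ matrix with entries $\int\phi(k)e^{ik\cdot(x-y)}dk$. Put $G=\chi[1-T]$. Then, on $\mathbb R^V$,
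$$
\Lambda(h)\le\tfrac12\langle h,Gh\rangle,\qquad\chi/2\preceq G\preceq\chi,\qquad\chi G^{-1}\succeq[1+T].
$$
Define $a=\chi^{-1}\big((1+\eta)\epsilon-(1-\eta)\omega\big)_+$. It satisfies
$$
\|[a]\|\le C\epsilon,\qquad|[a]_{xy}|\le C\epsilon^{1+d/2},\qquad\sum_y[a]_{xy}^2\le\int a^2dk\le C\epsilon^{2+d/2}.\tag{B.2}
$$

Arrange cubes of side $r=\lceil K\epsilon^{-1/2}\rceil$ periodically, separated by corridors of width $w=\lceil(\ln\epsilon)^2\rceil$. Call their intersections with $V$ blocks. For large $L$ there are $O(N\epsilon^{d/2})$ blocks. Let $A_B=\mathbf 1_B[a]\mathbf 1_B\succeq0$ and $A=\sum_BA_B$.

The average of $A$ over all translations of the arrangement is
$$
\bar A=\big(\tfrac r{r+w}\big)^d[a*\mathsf F_r],
$$
where $\mathsf F_r$ is the product Fejér kernel. The function $a$ is $C\sqrt\epsilon$-Lipschitz, and $\mathsf F_r$ has mass at most $C/(r\rho)$ outside radius $\rho$. Taking $\rho=\sqrt{\epsilon/K}$ gives $\|a*\mathsf F_r-a\|_\infty\le C\epsilon/\sqrt K$. Fix $K$ large. Then, for small $\epsilon$,
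$$
\chi(G^{-1}+\bar A)\succeq[1+T+\chi a-\eta\epsilon/2]\succeq1+(1+\eta/2)\epsilon.\tag{B.3}
$$

The main step is the following second-order entropy bound.

**Lemma 1.** *With $\eta$ and $K$ fixed, uniformly in large $L$, the translation and $Z$,*
$$
I(X_V;Z)\ge\tfrac12\mathbb E\langle u,(G^{-1}+A)u\rangle-\frac{\chi^2N}4\int a^2dk-o(\epsilon)\,\mathbb E|u|^2-o(\epsilon^{2+d/2})N .
$$

*Proof. Step 1: comparison with a tilt.* Given $Z$, let $Q$ be the conditional law of $X_V$. Set
$$
h=G^{-1}u,\qquad m=\mathbb E_h\bar X_V,\qquad\Delta=\tfrac12\langle h,Gh\rangle-\Lambda(h)\ge0 .
$$
By convexity, $\Lambda(h)+\langle m,v\rangle\le\frac12\langle h+v,G(h+v)\rangle$ for every $v$. Choosing $v=(m-u)/\chi$ gives $|m-u|^2\le2\chi\Delta$.

Let $\Phi_B=\frac12\langle\bar X_V-m,A_B(\bar X_V-m)\rangle$ and $\Phi=\sum_B\Phi_B$. Once $\chi\|A\|\le1$,
$$
\mathbb E_Q\Phi\le\tfrac12\operatorname{tr}(A\operatorname{Cov}_Q)+\Delta .
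$$
Apply (A.1) with $\varphi=\langle h,\bar X_V\rangle-\Phi$. Since $\langle h,u\rangle-\Lambda(h)=\frac12\langle u,G^{-1}u\rangle+\Delta$, the terms $\Delta$ cancel. Averaging over $Z$ and using $\mathbb E\operatorname{Cov}_Q=\Sigma-\mathbb Euu^\top$, we obtain
$$
I(X_V;Z)\ge\tfrac12\mathbb E\langle u,(G^{-1}+A)u\rangle-\tfrac12\operatorname{tr}(A\Sigma)-\mathbb E\ln\mathbb E_he^{-\Phi}.\tag{B.4}
$$

*Step 2: expansion in each block.* Let $\kappa^h_p$ be the joint cumulants under $P_h$, and put $C_h=\kappa_2^h$. A set of at most four points splits into two groups separated by at least a third of its diameter. Mixed cumulants vanish for independent groups and are polynomials in the moments. Hence (M) makes $\kappa_p^h$ exponentially small in the diameter, and
$$
\sup_{h,x_1}\sum_{x_2,\ldots,x_p}|\kappa_p^h(x_1,\ldots,x_p)|\le C\qquad(p=2,3,4).\tag{B.5}
$$
By (B.2) and (B.5),
$$
\mathbb E_h\Phi_B=\tfrac12\operatorname{tr}(A_BC_h)=O(\epsilon),
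$$
$$
\operatorname{Var}_h\Phi_B=\tfrac12\operatorname{tr}\big((A_BC_h)^2\big)+\tfrac14\sum_{x,y,x',y'\in B}A_{xy}A_{x'y'}\kappa_4^h(x,y,x',y').
$$
In the variance, the first term is $O(\epsilon^2)$. The second is $O(\epsilon^{2+d}r^d)=o(\epsilon^2)$. This is where non-Gaussian corrections disappear.

Since $\Phi_B\ge0$, we have $e^{-\Phi_B}\le1-\Phi_B+\Phi_B^2/2$. By (M), conditioning on the other blocks changes $\mathbb E_he^{-\Phi_B}$ by at most $Cr^de^{-cw}=O(\epsilon^3)$. Conditioning successively and expanding the logarithm gives
$$
\ln\mathbb E_he^{-\Phi}\le-\tfrac12\operatorname{tr}(AC_h)+\tfrac14\sum_B\operatorname{tr}\big((A_BC_h)^2\big)+o(\epsilon^{2+d/2})N.\tag{B.6}
$$

*Step 3: removing the tilt.* Put $D=C_h-\Sigma$. Taylor's formula and (B.5) give
$$
\sum_{x,y}|D_{xy}|\le C\|h\|_1,\qquad\sum_{x,y}\Big|D_{xy}-\sum_{x'}\kappa_3^0(x,y,x')h_{x'}\Big|\le C|h|^2 .
$$
The linear term averages to zero, because $\mathbb Eh=G^{-1}\mathbb Eu=0$. Thus
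$$
|\mathbb E\operatorname{tr}(AD)|\le C\epsilon^{1+d/2}\,\mathbb E|h|^2 .
$$

Next,
$$
\operatorname{tr}\big((A_BC_h)^2\big)-\operatorname{tr}\big((A_B\Sigma)^2\big)=\operatorname{tr}\big(D\,A_B(C_h+\Sigma)A_B\big).
$$
The matrix $A_B(C_h+\Sigma)A_B$ is supported on $B\times B$, and by (B.2) its entries are $O(\epsilon^{2+d/2})$. The sum of these differences over blocks is therefore at most
$$
C\epsilon^{2+d/2}\|h\|_1\le C\epsilon^{3+d/2}N+C\epsilon^{1+d/2}|h|^2 .
$$
Finally, $\sum_B\operatorname{tr}((A_B\Sigma)^2)\le\chi^2N\int a^2dk$ and $|h|\le2|u|/\chi$. Substitution into (B.6) and (B.4) proves the lemma. ∎

**Conclusion.** Average Lemma 1 over translations and use (B.3). For small $\epsilon$, the coefficient of $\mathbb E|u|^2$ is at least $1/2s$. By (A.2),
$$
g\le\tfrac14\int\big((1+\eta)\epsilon-(1-\eta)\omega\big)_+^2dk+o(\epsilon^{2+d/2}).
$$
Letting $\epsilon\to0$ and then $\eta\to0$ matches (B.1). Polar coordinates give
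$$
\int(\epsilon-\omega)_+^2dk=\frac{2\epsilon^{2+d/2}}{\Gamma(3+\frac d2)\sqrt{\det(4\pi\Xi)}},
$$
which is the formula for $g$. For $R$, use (1) with $t=\theta\chi\epsilon$, and let first $\epsilon$ and then $\theta$ tend to zero. ∎

## Appendix C. Derivation of Theorem 2(i)

We use the standard FKG and Griffiths inequalities. We also use uniqueness of the Gibbs state, and hence convergence of torus measures to it, when $H>0$ or $J<J_c$ [20]. The GHS inequality [21] says that all third cumulants are nonpositive when all external fields are nonnegative.

**Condition (M).** Ding, Song and Sun [22, Theorem 1.1] proved that the difference between the mean spins under plus and minus boundary conditions is largest when the external field vanishes identically. For $J<J_c$, this difference at the center of a cube of radius $r$ is at most $Ce^{-cr}$ ([22, Corollary 1.6], [23]; the case $d=1$ is elementary).

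Conditional laws under $P_h$ lie between the laws with plus and minus boundary conditions. Monotone coupling and a union bound over $U$ give (M).

**Condition (G).** Write $h=h^+-h^-$. FKG and spin-flip symmetry give $\Lambda(h)\le\Lambda(h^+)+\Lambda(h^-)$. GHS gives Newman's bound $\Lambda(h^\pm)\le\frac12\langle h^\pm,\Sigma h^\pm\rangle$. Therefore
$$
\chi|h|^2-2\Lambda(h)\ge\tfrac12\sum_{x,y}\Sigma_{0y}\,E(h_x,h_{x+y}),\qquad E(a,b)=(a^+-b^+)^2+(a^--b^-)^2.\tag{C.1}
$$

At a sign change, $E(a,b)$ can be as small as $(a-b)^2/2$. This loss is negligible along long paths, because any real numbers $a_0,\ldots,a_l$ satisfy
$$
\sum_{j<l}E(a_j,a_{j+1})\ge\frac{(a_l-a_0)^2}{l+1}.\tag{C.2}
$$
If $a_0a_l\ge0$, this follows by applying Cauchy–Schwarz to the positive or negative parts. Otherwise assume $a_0>0>a_l$, and let $j$ be the first index with $a_j\le0$. The positive parts fall to zero in $j$ steps, and the negative parts rise from zero in the last $l-j+1$ steps. The sum is thus at least $a_0^2/j+a_l^2/(l-j+1)$, which implies (C.2).

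Apply (C.2) to $a_j=h_{x+jy}$ and sum over $x$. For every $l\ge1$, (C.1) yields
$$
\chi|h|^2-2\Lambda(h)\ge\int\frac{\chi-S(lk)}{l(l+1)}\,|\hat h(k)|^2dk .
$$
Near $k=0$, the multiplier is asymptotic to $\frac l{l+1}\chi\xi^2|k|^2$. For $l=1$ it is positive at every $k\ne0$, since nearest-neighbor covariances are positive. Take a convex combination of the inequality for large $l$ with the one for $l=1$, giving the latter a small weight. This proves (G) with $\Xi=\xi^2I$. ∎

## Appendix D. Derivation of Theorem 2(ii)

Let $\Psi(b)$ be the log partition function on a torus of side at least $3$, with site-dependent field $b$. Let $M_{\mathbb T}$ be the magnetization at the constant field $H$. The edge boundary of a set $\Omega$ is written $\partial\Omega$.

**Lemma 2.** *For $H>0$ there is $c=c(d,J,H)>0$ such that every real field $b$ satisfies*
$$
\Psi(b)\le\Psi(H)+\frac{M_{\mathbb T}}{2H}\sum_x(b_x^2-H^2)-c\sum_x(|b_x|-H)^2-c\,\big|\partial\{b<0\}\big| .
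$$

*Proof. Step 1: positive fields.* Let $b>0$, $m=\nabla\Psi$ and $\mathsf C=\nabla^2\Psi$. For $\phi(t)=m_x(tb)$, every term of $\phi''$ is nonpositive by GHS. Keeping only the diagonal term gives
$$
-\phi''(t)\ge2b_x^2\,\phi(t)(1-\phi(t)^2).
$$
Also $\tanh(tb_x)\le\phi(t)\le\tanh(tb_x+2dJ)$, so $1-\phi(t)^2\ge\alpha\operatorname{sech}^2(tb_x)$ with $\alpha=e^{-4dJ}$. Since $\phi(0)=0$,
$$
m_x-(\mathsf Cb)_x=-\int_0^1t\phi''(t)\,dt\ge\alpha\,(\tanh b_x-b_x\operatorname{sech}^2b_x).\tag{D.1}
$$

The entries of $\mathsf C$ are nonnegative, so the Schur test gives $\mathsf C\preceq\operatorname{diag}((\mathsf Cb)_x/b_x)$. By (D.1), the function $\tilde\Psi=\Psi-\alpha\sum_x\ln\cosh b_x$ satisfies
$$
\nabla^2\tilde\Psi\preceq\operatorname{diag}(\partial_x\tilde\Psi/b_x).
$$
This says that $\tilde\Psi$ is concave in the variables $b_x^2$. Its tangent plane at $b\equiv H$ gives
$$
\Psi(b)\le\Psi(H)+\frac{M_{\mathbb T}}{2H}\sum_x(b_x^2-H^2)-\alpha\sum_xW(b_x),
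$$
where
$$
W(t)=\frac{\tanh H}{2H}(t^2-H^2)-\ln\frac{\cosh t}{\cosh H}.
$$
For $t>0$, $W'(t)$ has the sign of $t-H$. Moreover $W(H)=0$, $W''(H)>0$, and $W$ grows quadratically. Hence $W(t)\ge c(t-H)^2$ on $[0,\infty)$. The bound extends to $b\ge0$ by continuity.

*Step 2: sign changes.* Use the random-cluster expansion [24], with an edge of strength $|b_x|$ from each site to a ghost vertex. A lattice cluster admits the same number of spin values for $b$ as for $|b|$, unless it has open ghost edges at fields of both signs. In that case it admits none. So $e^{\Psi(b)-\Psi(|b|)}$ is the probability, in the random-cluster measure for $|b|$, that no such cluster exists.

Call an edge $xy\in\partial\{b<0\}$ strong if $|b_x|,|b_y|\ge H/2$. The strong edges contain a matching with at least a fraction $1/4d$ of them. Each edge of the matching forms a triangle with the ghost, and these triangles share no edges.

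Given all other edges, an edge of strength $t$ is open with probability at least $\tanh t$. Each triangle is therefore open with conditional probability at least $\tanh J\tanh^2(H/2)$. An open triangle creates a forbidden cluster, so
$$
\Psi(b)\le\Psi(|b|)-c\,\#\{\text{strong edges}\}.
$$
At most $8dH^{-2}\sum_x(|b_x|-H)^2$ boundary edges are not strong. Combining this with Step 1 proves the lemma. ∎

Set $b=H+h$ and let the torus grow. With $\Omega=\{h<-H\}$ and $w_x=(|H+h_x|-H)^2$, we obtain
$$
\Lambda(h)\le\frac M{2H}|h|^2-c\sum_xw_x-c|\partial\Omega|.\tag{D.2}
$$
Thus $s_c\le M/H$. Equation (D.1) at $b\equiv H$, together with Fatou's lemma, gives $\chi<M/H$.

**Lower bound on the gain.** Reversing all spins in a cube $B$ of side $r$ changes the interaction term by at most $4dJr^{d-1}$. For $H\ge0$, it follows that
$$
\mathbb Ee^{-t\sum_BX_x}\ge e^{-4dJr^{d-1}}\,\mathbb Ee^{(t-2H)\sum_BX_x}.
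$$
By Jensen's inequality,
$$
\Lambda(-t\mathbf 1_B)\ge2(t-H)Mr^d-4dJr^{d-1}.\tag{D.3}
$$
Take $h=-2H\mathbf 1_B$ and $s=(1-\epsilon)M/H$. Then
$$
\Lambda(h)-\tfrac s2|h|^2\ge2HM\epsilon r^d-4dJr^{d-1}\ge1\quad\text{for }r=\Big\lceil\frac{4dJ+1}{2HM\epsilon}\Big\rceil .
$$
By (A.4), $s_c=M/H$ and $g\ge\exp(-C\epsilon^{-d})$.

**Upper bound on the gain.** Given $Z$, put $h=u/s_c$. Apply (A.1) to the conditional law of $X_V$, with $\varphi=\langle h,\bar X_V\rangle$. Using (D.2) and $h_x^2\le2w_x+8H^2\mathbf 1_\Omega(x)$, we find for small $\epsilon$
$$
\frac{\mathbb E|u|^2}{2s}-I(X_V;Z)\le\mathbb E\Big[C\epsilon|\Omega|-\frac c2\sum_xw_x-c|\partial\Omega|\Big].\tag{D.4}
$$

Let $r=\lfloor c'/\epsilon\rfloor$ with $c'$ small. Take $L$ divisible by $r$, and partition $V$ into cubes $B$ of side $r$. Keep only the boundary edges lying inside these cubes. There are three cases for the contribution of $B$ to (D.4).

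- If $|\Omega\cap B|\le|B|/2$, the relative isoperimetric inequality bounds $|\Omega\cap B|$ by $Cr$ times the number of boundary edges inside $B$. The contribution is nonpositive for small $c'$.
- If $\sum_Bw_x\ge H^2|B|/4$, the contribution is nonpositive for small $\epsilon$.
- Otherwise, $h_x\le-2H\mathbf 1_\Omega(x)+\sqrt{w_x}$ implies $\sum_Bh_x\le-H|B|/2$, that is, $\sum_Bu_x\le-M|B|/2$. The contribution is at most $C|B|$.

Conditional Jensen's inequality and (D.2) give $\mathbb Ee^{-t\sum_Bu_x}\le e^{s_ct^2|B|/2}$. Taking $t=H/2$ shows that the third case has probability at most $e^{-HMr^d/8}$. Hence $g\le\exp(-c\epsilon^{-d})$ for small $\epsilon$.

Finally, (1) with $t=s_c\epsilon$ transfers both bounds to $R$. ∎

## Appendix E. Derivation of Theorem 2(iii) and (iv)

Here $d=2$ and $H=0$. It suffices to bound $g$. The bounds on $R$ then follow from (1), which gives, for a large constant $K$,
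$$
\frac{\gamma(s)-\gamma(Ks)}{Ks}\le R(s)\le\frac{2\gamma(s/2)}s .
$$
The left inequality in (1) is valid for every $t>0$, by the same argument.

### Critical temperature

We use two known results at $J_c$. The zero-field correlations satisfy $\Sigma_{0x}\asymp|x|^{-1/4}$ [25]. The magnetization in a small field $b>0$ satisfies $M(b)\asymp b^{1/15}$ [26].

A square $B$ of side $r$ has $\operatorname{Var}(\sum_BX_x)/|B|\ge cr^{7/4}$. This exceeds $2s$ for some $r\asymp s^{4/7}$. Applying (A.5) to the normalized indicators of disjoint squares gives $g\ge cs^{-8/7}$.

For the upper bound, take $b=Cs^{-15/14}$ with $C$ so large that $M(b)/b<s$. The law of $X_V$ and the zero-field torus law on $V$ have density ratio at most $e^{CL}$. Apply Lemma 2 with $b$ in place of $H$. For large $L$,
$$
\Lambda(h)-\tfrac s2|h|^2\le\Psi(b)-\Psi(0)+CL\le Nb\,M_{\mathbb T}(b)+CL .
$$
By (A.3), $g\le bM(b)\le Cs^{-8/7}$. ∎

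### Ordered phase

Now $M>0$. Use (D.3) with $h=-(2M/s)\mathbf 1_B$. Then
$$
\Lambda(h)-\tfrac s2|h|^2\ge2M^2r^2/s-8Jr\ge1
$$
for some $r\asymp s$. Since $\|h\|_1=O(s)$, (A.4) gives $g\ge e^{-Cs}$.

For the upper bound, we use exponential relaxation in the planar plus phase [27, 28]. It states that, for $J>J_c$, the mean spin at the center of a square of radius $r$ with plus boundary condition exceeds $M$ by at most $Ce^{-cr}$.

Let $B$ be a square of side $r$, and let $\tau$ denote the spins at distance greater than $r$ from it. Couple the conditional law given $\tau$ monotonically with the law given $\tau\equiv+1$. Averaging over $\tau$ gives
$$
\mathbb E\,\|P(X_B\in\cdot\mid\tau)-P(X_B\in\cdot)\|_{\rm TV}\le Ce^{-cr}.\tag{E.1}
$$
In particular, $\chi<\infty$. Coupling $X_B$ with a copy independent of $\tau$ and applying Fano's inequality also gives $I(X_B;\tau)\le Ce^{-cr}$.

**Lemma 3.** *There is $K$ such that $\Lambda(h)\le Kr|h|^2$ whenever $h$ is supported in a square of side $r$.*

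*Proof.* We use induction on $r$, with constants $\delta$ and $r_0$ chosen below independently of $K$. Hoeffding's bound $\Lambda(h)\le r^2|h|^2/2$ covers $r\le r_0$. The bound $\Lambda(h)\le2r|h|$ covers $|h|\ge\delta$. Both cases require only that $K$ be large.

Otherwise, cover the square by at most $256$ grid squares of side $r'=\lfloor r/8\rfloor$. Color them with four colors according to the parities of their grid coordinates. Let $h_j$ be the restriction of $h$ to color $j$, and put $Y_j=4\langle h_j,\bar X\rangle$.

Let $Y_j'$ be the same sum with independent copies of the small squares. By (E.1), the laws of $Y_j$ and $Y_j'$ differ by at most $Ce^{-cr}$ in total variation. Both variables are centered and bounded by $8r|h_j|$. Since $0\le e^y-1-y\le y^2e^{|y|}$,
$$
\mathbb Ee^{Y_j}\le\mathbb Ee^{Y_j'}+Cr^2e^{(8\delta-c)r}|h_j|^2\le e^{16Kr'|h_j|^2}+|h_j|^2,
$$
provided $\delta$ is small and $r_0$ is large. The last step uses the induction hypothesis. Hölder's inequality now gives
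$$
\Lambda(h)\le\tfrac14\sum_j\ln\mathbb Ee^{Y_j}\le(4Kr'+\tfrac14)|h|^2\le Kr|h|^2 .\qquad∎
$$

Take $L$ divisible by $r$, partition $V$ into squares of side $r$, and color them in the same way. For each color, the chain rule for mutual information gives
$$
I(X_V;Z)\ge\sum_{B\text{ of that color}}\big(I(X_B;Z)-Ce^{-cr}\big).
$$
Lemma 3 and (A.1) give $I(X_B;Z)\ge\mathbb E|u_B|^2/4Kr$. Averaging over the four colors yields
$$
I(X_V;Z)\ge\frac{\mathbb E|u|^2}{16Kr}-CNe^{-cr}.
$$
With $r=\lfloor s/8K\rfloor$, (A.2) gives $g\le Ce^{-cs}$. ∎
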